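# Exact Class-Wise Error Control via Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold placed at an order statistic of held-out scores has a Beta-distributed error rate, whatever the continuous distribution of the scores. Conformal prediction and binary Neyman–Pearson classification rest on this fact. It has been available only when thresholds can be set one at a time. This excludes optimal multi-class classifiers that must output one label, or at most $m$ labels, because there the classes compete for the output.

We show that the exact law survives this competition. We post-process an arbitrary score function with one offset per class, chosen as the least fixed point of a map built from order statistics. The result has the same distribution as the population solution at independent Beta-distributed error levels. Each class therefore receives the guarantee of the binary case, at every sample size and for any number of classes. When the score is Bayes optimal, the excess risk has the smallest leading constant attainable by any distribution-free method. The same law gives the optimal sample complexity of post-processing for worst-class error, and the exact sampling distribution of empirical quantile Bellman equations.

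## 1 Introduction

In diagnosis, triage and credit decisions, a classifier is often required to miss class $i$ at a rate of at most $\alpha_i$, for several classes at once. The usual approach is to train a score function and then tune its decision rule on held-out data. Held-out data from the important classes tend to be scarce, so any conservatism in the tuning step is paid for in accuracy.

With two classes there need be none. If the threshold is the $r$-th most extreme of $n$ scores, the resulting error rate is exactly $\mathrm{Beta}(r,n+1-r)$ (Wilks, 1941; Tong et al., 2018). The same holds, independently across classes, for predictors that may output arbitrarily many labels (Vovk, 2012; Sadinle et al., 2019).

Once the number of output labels is limited, favoring one class takes inputs away from the others. The optimal decision region of each class then depends on all the tuned parameters, and each parameter depends on the data of all classes. The order-statistic argument no longer applies, and existing guarantees come from concentration inequalities or asymptotics. To our knowledge, it has been open whether this coupling has an inherent statistical price, or whether *an optimal multi-class rule can be calibrated with the exact distribution-free law of the binary case*. We prove that it can.

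**Contributions.** We consider $k$ classes, error constraints on any subset of them, and classifiers that output at most $m$ labels.

1. The population problem is solved by the least fixed point of a map built from quantiles. The resulting classifier is optimal when the score is Bayes optimal (Section 3).
2. Our main result is that the empirical fixed point has exactly the law of the population fixed point at independent Beta levels (Section 4.1). Error control holds for every score and distribution with an efficient discretized algorithm (Section 4.2).
3. With Bayes optimal scores, no distribution-free method has a smaller leading constant in its excess risk. This holds instance by instance (Section 4.3).
4. Post-processing an arbitrary score for worst-class error takes $\Theta(\ln(k/\delta)/\varepsilon^2)$ samples per class. The exact law also applies to quantile Bellman equations (Section 5).

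### 1.1 Related Work

**Table 1.** Guarantees on class-wise error rates, for continuous scores and $n_i$ samples from class $i$.

| Problem setting | Thresholds | Guarantee |
|---|---|---|
| Two classes (Tong et al., 2018) | one | exact Beta law |
| Label sets of any size (Vovk, 2012) | separate | independent Beta laws |
| Ordered classes (Wang et al., 2022) | sequential | high-probability bound on under-classification errors |
| One label (Tian and Feng, 2021) | coupled | $\alpha_i+o_P(1)$, under model assumptions |
| One label, by uniform convergence | coupled | slack of order $\sqrt{k/n_i}$ |
| At most $m$ labels (Corollary 5) | coupled | independent Beta bounds, attained by the active constraints |

**Class-Wise Error Control.** The case $m=1$ is multi-class Neyman–Pearson classification. Tian and Feng (2021) reduce it to cost-sensitive learning and obtain approximate control, in which the error rates fluctuate around their targets. Wang et al. (2022) point out the lack of high-probability control in this literature. They provide it for a different problem, where the classes are ordered, only errors toward less severe classes are constrained, and thresholds are set in that order. Recent work treats label noise (Zhang et al., 2026) and binary selective errors (Rava and Gang, 2026). None of these gives an exact law for coupled thresholds.

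**Post-Processing.** Our starting point is the work of Xian et al. (2023) on demographic parity. They show that prescribed output rates are met optimally by a semi-discrete optimal transport, which adds one offset to each class score. To prove that this transport is unique and lies in a class of Natarajan dimension $k-1$, they compare two offset vectors by ordering the classes according to how far their offsets moved. The class whose offset rose the most can only gain inputs. They then apply uniform convergence.

We use this comparison in a different way. Here each decision region is measured under its own distribution, so for a general score there is no underlying transport problem. The comparison still shows that the regions of one class are *nested* along the path on which all other classes re-adjust. This reduces each class to a one-dimensional problem and removes the need for uniform convergence. Our treatment of imperfect scores and of smoothing also follows theirs.

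## 2 Preliminaries

**Notation.** Let $[k]=\{1,\dots,k\}$ and $(t)_+=\max(t,0)$. Inequalities between vectors, and the addition of a scalar to a vector, are coordinatewise. The standard normal distribution function and density are $\Phi$ and $\varphi$.

For $u\in(0,1)$, let $Q_u[Z]=\min\{t:\Pr(Z>t)\le u\}$. Let $z_{[r]}$ be the $r$-th largest of $z_1,\dots,z_n$. Then

$$Q_u[Z]\le t\iff \Pr(Z>t)\le u,\qquad z_{[r]}\le t\iff \#\{j:z_j>t\}<r. \tag{1}$$

The $r$-th smallest of $n$ independent uniform variables has law $\mathrm{Beta}(r,n+1-r)$. It exceeds $a$ with probability $\Pr(\mathrm{Bin}(n,a)<r)$.

**Problem Setup.** Let $P_i$ be the distribution of the input $X$ in class $i$. All classes have positive prior probability, $\mu$ is the marginal distribution of $X$, and $p_i=dP_i/d\mu$.

A randomized classifier outputs a set of at most $m$ labels. We identify it with its inclusion probabilities $h:\mathcal X\to\Pi$, where $\Pi=\{y\in[0,1]^k:\sum_iy_i\le m\}$. Its class-wise errors and its risk are

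$$R_i(h)=\mathbb E_{P_i}[1-h_i(X)],\qquad J(h)=\sum_{i=1}^k w_iR_i(h)+w_0\,\mathbb E_\mu\sum_{i=1}^k h_i(X).$$

Here $w_1,\dots,w_k>0$, $w_0\ge0$, and $\sum_{i\ge1} w_i+mw_0=1$, so $0\le J\le1$. A zero class weight can be replaced by an arbitrarily small one. If $m=k$, we require $w_0>0$.

Given a set $\mathcal A\subseteq[k]$ of constrained classes, the optimal risk at levels $u\in\mathbb R^{\mathcal A}$ is

$$V(u)=\inf\{J(h):R_i(h)\le u_i\text{ for all }i\in\mathcal A\}. \tag{2}$$

We call $u$ *feasible* if $V(u)<\infty$. The function $V$ is convex and non-increasing.

A *score function* is any measurable $f:\mathcal X\to(0,\infty)^k$. It is *Bayes optimal* if $f=p$. Put $s_i=\ln(w_if_i)$ and $s_0=\ln w_0\in[-\infty,\infty)$. For $b\in\mathbb R^k$, the *offset classifier* $h_b$ selects the $m$ labels with the largest $s_i(x)+b_i$, breaking ties by index, and outputs those with $s_i(x)+b_i>s_0$. The offset that class $i$ needs in order to be output at $x$ is

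$$T_i(b,x)=\max\big\{s_0,\ m\text{-th largest of }(s_j(x)+b_j)_{j\in[k]\setminus\{i\}}\big\}-s_i(x),$$

where the $m$-th largest is $-\infty$ if $m=k$. Indeed,

$$b_i>T_i(b,x)\ \Longrightarrow\ h_b\text{ outputs }i\text{ at }x\ \Longrightarrow\ b_i\ge T_i(b,x). \tag{3}$$

**Assumption 1 (No Ties).** Under $\mu$, the variables $s_i(X)-s_j(X)$ have no atoms for distinct $i,j\in[k]$. If $w_0>0$, neither do the variables $s_i(X)$.

Under this assumption $T_i(b,X)$ has no atoms, and $R_i(h_b)=P_i(T_i(b,X)>b_i)$. Section 4.2 removes the assumption.

**Subtopical Maps and Least Fixed Points.** Let $K=\prod_iK_i$ be a finite product of nonempty compact subsets of $\mathbb R$.

**Definition 1.** A function $H:K\to\mathbb R$ is *subtopical* if $H(b')-H(b)\le\max_j(b'_j-b_j)_+$ for all $b,b'\in K$.

Such a function is non-decreasing and $1$-Lipschitz in $\|\cdot\|_\infty$. Constants are subtopical. Order statistics and quantiles of subtopical functions are subtopical, because these operations are monotone and commute with adding a constant. In particular, $T_i(\cdot,x)$ is subtopical, and so is its clipping to an interval. The following fact is standard.

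**Lemma 1.** *Let $F:K\to K$ have subtopical coordinates. The iterates of $F$ started at the smallest element of $K$ increase to a fixed point, denoted $\operatorname{lfp}F$. If $F(b)\le b$, then $\operatorname{lfp}F\le b$.*

## 3 Optimal Classification Under Class-Wise Constraints

This section assumes that the distributions are known. It constructs the population solution in terms of which the exact law is stated.

### 3.1 Characterization by a Least Fixed Point

Fix a bound $L>0$ and let $K=[0,L]^{\mathcal A}$. The offsets of unconstrained classes are always zero. Let $\bar T_i$ be $T_i$ clipped to $[0,L]$. For $u\in(0,1)^{\mathcal A}$, define

$$F^u_i(b)=Q_{u_i}\big[\bar T_i(b,X)\big]\ \text{ with }X\sim P_i,\qquad b(u)=\operatorname{lfp}F^u. \tag{4}$$

In words, each class repeatedly raises its offset just enough to meet its own constraint. We call $b\in K$ *admissible* if every coordinate is less than $L$.

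**Theorem 2 (Least Offsets).** *Under Assumption 1, the following hold for $b=b(u)$ and any score function.*

*(a) For $i\in\mathcal A$, if $b_i<L$ then $R_i(h_b)\le u_i$, and if $b_i>0$ then $R_i(h_b)\ge u_i$.*

*(b) If $b'\in K$ satisfies $R_i(h_{b'})\le u_i$ for all $i\in\mathcal A$, then $b\le b'$.*

So if any admissible offsets meet the constraints, then $b(u)$ does too.

### 3.2 Optimality and Error Propagation

Measure the quality of the score by $\xi_i=\mathbb E_\mu|f_i(X)-p_i(X)|$, assumed finite wherever it appears. Let $\bar\xi=\sum_{i=1}^kw_i\xi_i$.

**Theorem 3 (Error Propagation).** *Under Assumption 1:*

*(a) $J(h_{b(u)})\le V(u-\xi)+\bar\xi$.*

*(b) Suppose $u-\xi-\gamma$ is feasible for some $\gamma>0$, and $w_i(e^L-1)>(1+\bar\xi)/\gamma$ for all $i\in\mathcal A$. Then $b(u)$ is admissible.*

*(c) If $f$ is Bayes optimal and $b(u)$ is admissible, then $h_{b(u)}$ attains the infimum in (2).*

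The form of the optimal rule in (c) is that of the generalized Neyman–Pearson lemma. It appears in Tian and Feng (2021) for $m=1$ and in Sadinle et al. (2019) for $m=k$. What we need is its description as a least fixed point.

## 4 Finite Sample Estimation

We now replace the quantiles in (4) by order statistics.

**Assumption 2.** For each $i\in\mathcal A$ we have samples $X_{i,1},\dots,X_{i,n_i}\sim P_i$. All samples are independent of each other and of $f$.

This assumption is in force from here on. An i.i.d. labeled sample satisfies it after conditioning on the labels.

> **Algorithm 1. Post-Process for Class-Wise Error Control**
>
> **Input:** score $f$, samples, ranks $r_i\in[n_i]$ for $i\in\mathcal A$, bound $L$.
>
> 1. Let $\hat F_i(b)$ be the $r_i$-th largest of $\bar T_i(b,X_{i,1}),\dots,\bar T_i(b,X_{i,n_i})$.
> 2. Start from $b=0$ and repeat $b\leftarrow\hat F(b)$ until $b$ stops changing. Call the result $\hat b$.
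> 3. If $\hat b$ is admissible, **return** $\hat h=h_{\hat b}$. Otherwise **decline**.

Any method must be allowed to decline, because with two or more constrained classes the target levels may be infeasible. Up to clipping, Algorithm 1 is the umbrella algorithm of Tong et al. (2018) in the binary case, and class-conditional split conformal prediction when $m=k$.

### 4.1 The Continuous Case

**Theorem 4 (Exact Law).** *Algorithm 1 terminates. Let $B_i\sim\mathrm{Beta}(r_i,n_i+1-r_i)$ be independent for $i\in\mathcal A$. For every score function and all distributions $P_i$,*

$$\hat b\ \overset{d}{=}\ b(B).$$

The entire effect of sampling is thus an independent perturbation of each target level, with a known law.

To see why, freeze the data of all classes other than $i$. Fix $b_i=t$ and let the other classes settle at their least fixed point. When $t$ grows, no other offset grows by more than $t$ does, so the region of class $i$ expands. Each input therefore has a single entry time into this region, and these times are defined without the data of class $i$. The algorithm stops at an order statistic of the entry times, which may be replaced by a population quantile at a Beta level. The replacement preserves subtopicality, so it can be repeated for the next class.

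**Corollary 5 (Exact Error Control).** *Suppose Assumption 1 holds.*

*(a) On a possibly enlarged probability space there are independent $B_i\sim\mathrm{Beta}(r_i,n_i+1-r_i)$ such that, almost surely on the event that the algorithm returns,*

$$R_i(\hat h)\le B_i\ \text{ for all }i\in\mathcal A,\qquad\text{with equality whenever }\hat b_i>0.$$

*If $f$ is Bayes optimal, then also $J(\hat h)=V(B)$ on that event.*

*(b) Let $\alpha\in(0,1)^{\mathcal A}$, and suppose the ranks satisfy*

$$\Pr(\mathrm{Bin}(n_i,\alpha_i)<r_i)\le\delta_i. \tag{5}$$

*The probability of returning a classifier with $R_i(\hat h)>\alpha_i$ is at most $\delta_i$. The probability of returning one that violates some constraint is at most $1-\prod_i(1-\delta_i)$.*

*(c) The probability that the algorithm returns and then misses a fresh point of class $i$ is at most $r_i/(n_i+1)$.*

Condition (5) is the rank condition of the binary case. For example, 59 samples from class $i$ support $\alpha_i=\delta_i=0.05$, however many classes there are. Theorem 4 also determines the probability of declining, which is the probability that $b(B)$ is not admissible. Together with Theorem 3, this gives an oracle inequality.

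**Corollary 6 (Sample Complexity).** *Suppose Assumption 1 holds, let $\delta\in(0,1)$, and put $\Delta_i=\sqrt{2\ln(k/\delta)/n_i}$. Suppose $\alpha-\Delta-\xi-\gamma$ is feasible and $L$ is as in Theorem 3(b). Use the largest ranks satisfying (5) with $\delta_i=\delta/k$. With probability at least $1-2\delta$, the algorithm returns, $R_i(\hat h)\le\alpha_i$ for all $i\in\mathcal A$, and*

$$J(\hat h)\le V(\alpha-\Delta-\xi)+\bar\xi.$$

### 4.2 The General Case

One modification handles both ties and running time. Let $L$ be a multiple of $\eta>0$. The *grid version* of (4) and of Algorithm 1 uses $K=\{0,\eta,\dots,L\}^{\mathcal A}$, and takes $\bar T_i$ to be $\eta\lfloor T_i/\eta\rfloor+\eta$ clipped to $[0,L]$.

**Theorem 7 (Discretization and Smoothing).** *The following hold for the grid version, without Assumption 1.*

*(a) It uses $O(k^2(L/\eta)\sum_in_i)$ arithmetic operations.*

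*(b) Theorem 4 and Corollary 5(b, c) hold.*

*(c) Suppose independent uniform noise on $[-\sqrt\eta,0]$ is added to each $s_i$, $i\in[k]$, afresh for every input. Then Theorem 3(a, b) and Corollary 6 hold with each $\xi_i$ replaced by $\xi_i+2\sqrt\eta$.*

The grid therefore costs nothing in validity, and an arbitrarily small amount in risk.

### 4.3 Efficiency

We next ask whether another method could achieve the same control at a lower risk. Fix $\alpha_i,\delta_i\in(0,1)$, and suppose there are $n$ samples per class. A *method* is any randomized procedure that returns a classifier or declines. It need not use offsets, and it may be tailored to the instance at hand. We call it *valid* if, for all class distributions satisfying Assumption 1 and all $i\in\mathcal A$, it returns a classifier with $R_i>\alpha_i$ with probability at most $\delta_i$.

Suppose $V$ is differentiable at $\alpha$, and put $\lambda=-\nabla V(\alpha)$. By convexity, this holds at almost every interior feasible $\alpha$. A method should get no credit for violating a constraint, so, in the spirit of Scott (2007), we define the excess risk as

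$$\mathcal E(h)=J(h)-V(\alpha)+\sum_{i\in\mathcal A}\lambda_i\,(R_i(h)-\alpha_i)_+.$$

We set $\mathcal E=1$ if the method declines.

**Theorem 8 (Optimal Constant).** *Suppose Assumption 1 holds, $f$ is Bayes optimal, and $V$ is differentiable at $\alpha$. Suppose $\alpha-2\gamma$ is feasible for some $\gamma>0$, and $w_i(e^L-1)>1/\gamma$ for $i\in\mathcal A$. Let $z_i=\Phi^{-1}(1-\delta_i)$ and*

$$C^*=\sum_{i\in\mathcal A}\lambda_i\sqrt{\alpha_i(1-\alpha_i)}\,\big(z_i\Phi(z_i)+\varphi(z_i)\big).$$

*Every sequence of valid methods has $\liminf_{n}\sqrt n\,\mathbb E[\mathcal E]\ge C^*$. Algorithm 1 with the largest ranks satisfying (5) is valid, and has $\lim_n\sqrt n\,\mathbb E[\mathcal E]=C^*$.*

The constant is a sum of binary costs, one per constraint. There is no term for the interaction between classes.

## 5 Further Applications

**Worst-Class Error.** Offsets are also used to minimize the largest class-wise error of a given, possibly miscalibrated, model. Take $\mathcal A=[k]$ and $w_0=0$, and let

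$$W^*=\inf_{b\in[0,L)^k}\max_iR_i(h_b).$$

For $m=1$, the regions of one class are orthants in $\mathbb R^{k-1}$. These have VC dimension $k-1$, so uniform convergence requires on the order of $k/\varepsilon^2$ samples per class.

Instead, with $n$ samples per class, run Algorithm 1 with all ranks equal to $\lfloor tn\varepsilon\rfloor+1$, for $t=1,2,\dots$ while $t\varepsilon<1$. Output the first classifier returned, or $h_0$ if there is none.

**Theorem 9 (Sample Complexity, Worst-Class Error).** *Let $\varepsilon,\delta\in(0,1)$. Under Assumption 1, if $n\ge\ln(3k/\delta)/(2\varepsilon^2)$, the output satisfies $\max_iR_i(\hat h)\le W^*+3\varepsilon$ with probability at least $1-\delta$.*

*Conversely, let $m=1$, $L>1$, $k$ even, $\varepsilon\le1/26$ and $\delta\le1/2$. Any method that outputs offsets and has this guarantee on all instances satisfying Assumption 1 needs $n\ge\ln(k/(16\delta))/(338\,\varepsilon^2)$.*

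**Quantile Bellman Equations.** The proof of Theorem 4 uses only subtopicality. Consider a finite Markov decision process with rewards in $[0,1]$ and discount $\rho\in[0,1)$. Index the state–action pairs by $i$, and let $(C,S')\sim P_i$ be the reward and next state. The nested value-at-risk value function $q(u)$ is the unique solution of

$$q_i=Q_{u_i}\big[C+\rho\max_aq_{(S',a)}\big].$$

Let $\hat q$ solve the same system with each quantile replaced by the $r_i$-th largest value over $n_i$ draws from $P_i$, all draws being independent.

**Corollary 10.** *For every such process, $\hat q\overset d=q(B)$ with $B$ as in Theorem 4. In particular,*

$$\Pr(\hat q\ge q(\alpha))\ge\prod_i\Pr(B_i\le\alpha_i),\qquad \Pr(\hat q\le q(\alpha))\ge\prod_i\Pr(B_i\ge\alpha_i).$$

These simultaneous confidence bounds need no reward densities, and cover deterministic rewards.

## 6 Further Related Work

**Exact Distribution-Free Laws.** Wald (1943) and Tukey (1947) extend Wilks's result to regions cut out one after another, where later cuts do not alter earlier ones. Quesenberry and Gessaman (1968) apply tolerance regions to classification with reserved judgment. Campi and Garatti (2008) prove an exact Beta law for fully supported convex programs, with a parameter equal to the dimension. Schildbach et al. (2013) give bounds for several chance constraints. Multiple testing gives valid, though not exact, calibration of several parameters (Angelopoulos et al., 2021).

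With $m=1$ and one sample per class, our formula for the probability of returning is a form of the forced-choice interpretation of the volume under the ROC surface (Scurfield, 1998; Mossman, 1999).

**Monotone Fixed Points.** Raising parameters to their least feasible values is familiar from ascending auctions (Demange et al., 1986) and power control (Yates, 1995). The link between monotonicity and nonexpansiveness is due to Crandall and Tartar (1980). For the related estimator of quantile dynamic programming, Cheng et al. (2026) and Cheng and Zhang (2026) derive error bounds from concentration and contraction. That estimator shares samples among quantile levels, and is not covered by Corollary 10.

## 7 Conclusion

Limiting the number of output labels couples the class-wise thresholds, but it does not weaken their distribution-free calibration. The least empirically feasible offsets behave exactly like the population offsets at independent Beta levels. Technically, we showed that the quantile representation of an order statistic passes through least fixed points of subtopical maps.

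Our results have three limits. They constrain class-wise errors, not arbitrary entries of the confusion matrix. The optimality of the constant in Theorem 8 is asymptotic. The running time is polynomial in $1/\eta$, not in $\ln(1/\eta)$.

## References

- A. Angelopoulos, S. Bates, E. Candès, M. Jordan, L. Lei. Learn then test: calibrating predictive algorithms to achieve risk control. arXiv:2110.01052, 2021.
- M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.
- Z. Cheng, Y. Peng, Z. Zhang. Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444, 2026.
- Z. Cheng, Z. Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.
- M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
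- G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. *J. Political Economy*, 1986.
- D. Mossman. Three-way ROCs. *Medical Decision Making*, 1999.
- C. Quesenberry, M. Gessaman. Nonparametric discrimination using tolerance regions. *Ann. Math. Statist.*, 1968.
- B. Rava, B. Gang. Neyman-Pearson classification with indecisions. arXiv:2610.04233, 2026.
- M. Sadinle, J. Lei, L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.
- G. Schildbach, L. Fagiano, M. Morari. Randomized solutions to convex programs with multiple chance constraints. *SIAM J. Optim.*, 2013.
- C. Scott. Performance measures for Neyman–Pearson classification. *IEEE Trans. Inf. Theory*, 2007.
- B. Scurfield. Generalization of the theory of signal detectability to $n$-event $m$-dimensional forced-choice tasks. *J. Math. Psychology*, 1998.
- Y. Tian, Y. Feng. Neyman-Pearson multi-class classification via cost-sensitive learning. arXiv:2111.04597, 2021.
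- X. Tong, Y. Feng, J. J. Li. Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 2018.
- J. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions. *Ann. Math. Statist.*, 1947.
- V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.
- A. Wald. An extension of Wilks' method for setting tolerance limits. *Ann. Math. Statist.*, 1943.
- L. Wang, Y. X. R. Wang, J. J. Li, X. Tong. Hierarchical Neyman-Pearson classification for prioritizing severe disease categories in COVID-19 patient data. arXiv:2210.02197, 2022.
- S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 1941.
- R. Xian, L. Yin, H. Zhao. Fair and optimal classification via post-processing. *ICML*, 2023. arXiv:2211.01528.
- R. Yates. A framework for uplink power control in cellular radio systems. *IEEE J. Sel. Areas Commun.*, 1995.
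- Q. Zhang, Q. Tian, P. Li. Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623, 2026.

## A Additional Discussion of Theorem 4

When all classes have the same distribution, the population problem is a semi-discrete optimal transport, and both sides of Theorem 4 can be evaluated directly. This example is a consistency check and is not used in the proofs.

**Example.** Let $P_1=\dots=P_k$ satisfy Assumption 1. Take $m=1$, $w_0=0$, $\mathcal A=[k]$, $n_i=n$ and $r_i=1$, and let $L\to\infty$.

By linear programming duality, the algorithm returns exactly when the true labeling maximizes the total score among labelings with $n$ points per class. By symmetry, this has probability $(n!)^k/(kn)!$.

In the population, offsets can realize every positive output distribution. So the levels $B$ can be met exactly when $\sum_i(1-B_i)\le1$. The variables $1-B_i$ are independent with density $ny^{n-1}$, and Dirichlet's integral gives the same probability, $n^k\Gamma(n)^k/\Gamma(kn+1)=(n!)^k/(kn)!$.

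## B Proofs for Section 3

**Proof of Theorem 2.** For $t\in[0,L)$, we have $\bar T_i>t$ if and only if $T_i>t$.

(a) The fixed point satisfies $b_i=Q_{u_i}[\bar T_i(b,X)]$. If $b_i<L$, then (1) gives $R_i(h_b)=P_i(T_i(b,X)>b_i)\le u_i$. If $b_i>0$, then (1) gives $P_i(T_i(b,X)>t)>u_i$ for all $t\in[0,b_i)$. Letting $t\uparrow b_i$ and using the absence of atoms gives $R_i(h_b)\ge u_i$.

(b) By (3), $P_i(\bar T_i(b',X)>b'_i)\le R_i(h_{b'})\le u_i$. Hence $F^u(b')\le b'$, and Lemma 1 applies. ∎

**Proof of Theorem 3.** Let $b=b(u)$, $c_i=w_ie^{b_i}$ and $\lambda_i=c_i-w_i\ge0$. Note that $\lambda_i=0$ for $i\notin\mathcal A$. For every classifier $h$,

$$J(h)+\sum_i\lambda_iR_i(h)=\sum_ic_i-\mathbb E_\mu\sum_ih_i\,(c_ip_i-w_0). \tag{6}$$

Since $s_i+b_i=\ln(c_if_i)$, the vector $h_b(x)$ maximizes $\sum_iy_i(c_if_i(x)-w_0)$ over $y\in\Pi$. Therefore

$$\mathbb E_\mu\sum_i(h_i-h_{b,i})(c_ip_i-w_0)\le\mathbb E_\mu\sum_i(h_i-h_{b,i})\,c_i(p_i-f_i)\le\sum_ic_i\xi_i=\bar\xi+\sum_i\lambda_i\xi_i.$$

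By Theorem 2(a), $\lambda_i>0$ implies $R_i(h_b)\ge u_i$. Combining these facts, for every $h$,

$$J(h_b)+\sum_{i\in\mathcal A}\lambda_i\big(u_i-\xi_i-R_i(h)\big)\le J(h)+\bar\xi. \tag{7}$$

(a) If $h$ meets the levels $u-\xi$, the sum in (7) is nonnegative. Take the infimum over such $h$.

(b) Take $h$ meeting the levels $u-\xi-\gamma$. Then (7) gives $\gamma\sum_i\lambda_i\le1+\bar\xi$. So $w_i(e^{b_i}-1)<w_i(e^L-1)$ for all $i\in\mathcal A$.

(c) By Theorem 2(a), $h_b$ meets the levels $u$. Part (a) with $\xi=0$ gives $J(h_b)\le V(u)$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.** The identity $\operatorname{lfp}\hat F\overset d=b(B)$ is Theorem 11 in Appendix E, applied with $g_i=\bar T_i$. It remains to show that the iterates $b^t$ reach $\hat b=\operatorname{lfp}\hat F$ in finitely many steps.

Each value $\hat F_i(b)$ has the form $a$ or $b_j+a$, where $a$ lies in a finite set determined by the sample. Let $v^t=\hat b-b^t$, which tends to zero. For each $i$ and $t$, either $v_i^{t+1}$ or some difference $v_i^{t+1}-v_j^t$ lies in a fixed finite set. For large $t$, that quantity must be zero. From then on, every entry of $v^{t+1}$ is zero or an entry of $v^t$. The entries thus take finitely many values and tend to zero, so they eventually vanish. ∎

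**Proof of Corollary 5.** Given the sample, draw $B$ from the conditional law of the Beta vector given $b(B)=\hat b$. By Theorem 4, $B$ has the product Beta law, and $\hat b=b(B)$ almost surely. Part (a) now follows from Theorems 2(a) and 3(c). Parts (b) and (c) follow from $R_i(\hat h)\le B_i$, independence, $\Pr(B_i>\alpha_i)=\Pr(\mathrm{Bin}(n_i,\alpha_i)<r_i)$, and $\mathbb EB_i=r_i/(n_i+1)$. ∎

**Proof of Corollary 6.** Feasibility implies $\alpha_i>\Delta_i$. By Hoeffding's inequality,

$$\Pr\big(\mathrm{Bin}(n_i,\alpha_i)\le n_i(\alpha_i-\Delta_i/2)\big)\le\delta/k.$$

So a rank satisfying (5) exists, and the largest one has $r_i>n_i(\alpha_i-\Delta_i/2)$. Applying Hoeffding's inequality again,

$$\Pr(B_i<\alpha_i-\Delta_i)=\Pr\big(\mathrm{Bin}(n_i,\alpha_i-\Delta_i)\ge r_i\big)\le\delta/k.$$

Hence $\alpha-\Delta\le B\le\alpha$ with probability at least $1-2\delta$. On this event, apply Theorems 2(a) and 3(a, b) with $u=B$, and use that $V$ is non-increasing. ∎

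**Proof of Theorem 7.** On the grid, $\max_j(b'_j-b_j)_+$ is a multiple of $\eta$. Rounding is monotone and commutes with shifts by such multiples, so $\bar T_i(\cdot,x)$ is again subtopical.

(a) Every iteration but the last raises some coordinate by at least $\eta$, so there are at most $kL/\eta+1$ iterations. Each costs $O(k\sum_in_i)$ with linear-time selection.

(b) Theorem 11 allows finite sets $K_i$, so the exact law holds. For a grid point $t<L$, we have $\bar T_i>t$ if and only if $T_i\ge t$. Thus, if $b=b(u)$ and $b_i<L$, then (3) and (1) give $R_i(h_b)\le P_i(T_i(b,X)\ge b_i)\le u_i$. This inequality is all that Corollary 5(b, c) requires.

(c) Regard the noise $N$ as part of the input. This leaves $p_i$ unchanged, and it leaves $V$ unchanged because classifiers may be randomized. The new score $f_ie^{N_i}$ has error at most $\xi_i+\sqrt\eta$, since

$$|f_ie^{N_i}-p_i|\le|f_i-p_i|+(1-e^{N_i})p_i.$$

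Given everything except $N_i$, the variable $T_i$ is uniform on an interval of length $\sqrt\eta$. So for $b=b(u)$ with $b_i>0$,

$$R_i(h_b)\ge P_i(T_i>b_i)\ge P_i(T_i\ge b_i-\eta)-\sqrt\eta>u_i-\sqrt\eta,$$

where the last step is (1) at $t=b_i-\eta$. Hence (7) holds with each $\xi_i$ replaced by $\xi_i+2\sqrt\eta$. The remaining steps are unchanged, with (b) supplying the upper bound on $R_i$. ∎

**Proof of Theorem 8.** We decompose the excess risk, then prove the two bounds. Write $\sigma_i^2=\alpha_i(1-\alpha_i)$.

*Decomposition.* By Theorem 3, $b^*=b(\alpha)$ is admissible, and $h^*=h_{b^*}$ has $J(h^*)=V(\alpha)$. By (7), the vector with entries $-w_i(e^{b_i^*}-1)$ is a subgradient of $V$ at $\alpha$. So $\lambda_i=w_i(e^{b_i^*}-1)$, and Theorem 2(a) gives $R_i(h^*)=\alpha_i$ whenever $\lambda_i>0$. Set $\lambda_i=0$ for $i\notin\mathcal A$. Using $(t)_+=t+(-t)_+$ and (6),

$$\mathcal E(h)=\Gamma(h)+\sum_{i\in\mathcal A}\lambda_i(\alpha_i-R_i(h))_+,\qquad \Gamma(h)=\mathbb E_\mu\sum_j(h_j^*-h_j)\big((w_j+\lambda_j)p_j-w_0\big)\ge0. \tag{8}$$

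By Assumption 1, the coefficients $(w_j+\lambda_j)p_j(x)-w_0$ are distinct and nonzero for almost every $x$. So $h^*(x)$ is the unique vertex of $\Pi$ that maximizes the corresponding linear function. Let $a(x)>0$ be its gap to the second-best vertex. Writing $h(x)$ as a mixture of vertices shows that the integrand of $\Gamma(h)$ is at least $a(x)\|h(x)-h^*(x)\|_\infty$. Hence, for every $\zeta>0$,

$$D_i(h):=\mathbb E_{P_i}|h_i-h_i^*|\le P_i\big(a(X)\le\zeta p_i(X)\big)+\Gamma(h)/\zeta. \tag{9}$$

*Upper Bound.* Validity is Corollary 5(b). By the central limit theorem, $r_i=n\alpha_i-z_i\sigma_i\sqrt n+o(\sqrt n)$. The binomial formula for $\Pr(B_i>a)$ then shows that $\sqrt n(\alpha_i-B_i)/\sigma_i$ converges in law to $\mathcal N(z_i,1)$. Its second moment is bounded, because $\mathbb EB_i=r_i/(n+1)$ and $\operatorname{Var}B_i\le1/(4n)$. In particular, $B$ leaves any fixed neighborhood of $\alpha$ with probability $O(1/n)$.

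If $\|B-\alpha\|_\infty\le\gamma$, the algorithm returns by Theorem 3(b), and Corollary 5(a) gives

$$\mathcal E\le V(B)-V(\alpha)+\sum_i\lambda_i(B_i-\alpha_i)_+=\sum_i\lambda_i(\alpha_i-B_i)_++o(\|B-\alpha\|).$$

Since $\mathcal E$ is bounded, uniform integrability yields

$$\limsup_n\sqrt n\,\mathbb E[\mathcal E]\le\sum_i\lambda_i\sigma_i\,\mathbb E(z_i+G)_+=C^*,\qquad G\sim\mathcal N(0,1).$$

*Lower Bound.* Let $\tilde h$ be the output of a valid method. Pass to a subsequence attaining the limit inferior, which we may assume is finite. Then the probability of declining tends to zero. By (8) and (9), $D_i(\tilde h)\to0$ in probability.

Fix $i$ with $\lambda_i>0$, and put $Z=\sqrt n(\alpha_i-R_i(\tilde h))/\sigma_i$. The function $e^*=1-h_i^*$ is $\{0,1\}$-valued, with $P_i$-mean $\alpha_i$. Fix $0<y<v$ and let $\theta=v/(\sigma_i\sqrt n)$. For large $n$, define

$$dP_i'=\big(1+\theta(e^*-\alpha_i)\big)\,dP_i,$$

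and leave the other classes unchanged. Assumption 1 still holds. The error of any classifier $h$ under $P_i'$ is

$$R_i'(h)=R_i(h)+\theta\,\mathbb E_{P_i}[(1-h_i)(e^*-\alpha_i)]\ge R_i(h)+\theta\big(\sigma_i^2-D_i(h)\big).$$

Let $E_n$ be the event that the method returns, $Z\le y$, and $D_i(\tilde h)<\sigma_i^2(1-y/v)$. On $E_n$ we have $R_i'(\tilde h)>\alpha_i$. By validity, $E_n$ has probability at most $\delta_i$ under the modified distributions.

The likelihood ratio between the two sampling distributions is a monotone function of $\sum_je^*(X_{i,j})$. This count is $\mathrm{Bin}(n,\alpha_i)$ under the original distributions and $\mathrm{Bin}(n,\alpha_i+v\sigma_i/\sqrt n)$ under the modified ones. The Neyman–Pearson lemma and the central limit theorem therefore give $\limsup\Pr(E_n)\le\Phi(v-z_i)$ under the original distributions. Letting $v\downarrow y$,

$$\liminf_n\Pr(\text{the method returns and }Z>y)\ge1-\Phi(y-z_i)\qquad\text{for all }y>0.$$

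The right side integrates over $y>0$ to $z_i\Phi(z_i)+\varphi(z_i)$. Apply Fatou's lemma, sum over $i$, and use (8). ∎

## D Proofs for Section 5

**Proof of Theorem 9.** *Upper Bound.* We may assume $W^*+3\varepsilon<1$. Let $t^*$ be the smallest integer with $(t^*-1)\varepsilon>W^*$, so that $(t^*+1)\varepsilon\le W^*+3\varepsilon$. Put $\kappa=e^{-2n\varepsilon^2}\le\delta/(3k)$.

Choose an admissible $b$ with $\max_iR_i(h_b)\le(t^*-1)\varepsilon$. By Hoeffding's inequality, with probability at least $1-k\kappa$, the classifier $h_b$ misses at most $t^*n\varepsilon$ samples of each class. In that case (1) and (3) give $\hat F(b)\le b$ in run $t^*$, so this run returns by Lemma 1.

By Corollary 5(b), the probability that run $t\le t^*$ returns a classifier with $R_i>(t^*+1)\varepsilon$ is at most

$$\Pr\big(\mathrm{Bin}(n,(t^*+1)\varepsilon)\le tn\varepsilon\big)\le\kappa^{(t^*+1-t)^2}.$$

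The sum over $t\le t^*$ and $i\in[k]$ is at most $2k\kappa$. The total failure probability is at most $3k\kappa\le\delta$.

*Lower Bound.* Let the input be the vector $(s_1,\dots,s_k)$ itself. Put $\theta=13\varepsilon\le1/2$, and draw $\theta_1,\dots,\theta_{k/2}$ independently and uniformly from $\{\pm\theta\}$. Draw $G\sim\mathcal N(\theta_j+1,1)$ in class $2j-1$, and $G\sim\mathcal N(\theta_j-1,1)$ in class $2j$. In both classes set

$$s_{2j-1}=G,\qquad s_{2j}=0,\qquad s_l=\min(G,0)-2-U_l\ \text{ for all other }l,$$

with independent $U_l$ uniform on $[0,1]$. Assumption 1 holds. The offsets $b_{2j-1}=1/2$ and $b_{2j}=1/2+\theta_j$ give every class error $\Phi(-1)$, so $W^*\le\Phi(-1)$.

For arbitrary offsets, put $d_j=b_{2j}-b_{2j-1}$. One of the classes $2j-1$ and $2j$ has error at least $\Phi(|d_j-\theta_j|-1)$. If $d_j\theta_j\le0$, this is at least $\Phi(-1)+\theta\varphi(1)>W^*+3\varepsilon$. A successful method must therefore recover the signs of all the $\theta_j$.

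The signs are independent, and each is observed through its own $2n$ Gaussian variables. So the best possible success probability is $(1-\Phi(-\theta\sqrt{2n}))^{k/2}$. For this to be at least $1-\delta$ with $\delta\le1/2$, we need $\Phi(-\theta\sqrt{2n})\le4\delta/k$. The standard bound $\Phi(-x)\ge e^{-x^2}/4$ for $x\ge0$ gives $2n\theta^2\ge\ln(k/(16\delta))$. ∎

**Proof of Corollary 10.** Take $K_i=[0,1/(1-\rho)]$ and $g_i(q,(c,s'))=c+\rho\max_aq_{(s',a)}$. This function is subtopical in $q$ and takes values in $K_i$. The population and empirical maps are $\rho$-contractions, so their fixed points are unique, and Theorem 11 gives the identity in law. Since $F^u$ is non-increasing in $u$, so is $q(u)$ by Lemma 1. The two bounds follow. ∎

## E Order Statistics and Least Fixed Points

This section proves the general form of the exact law. It uses only the definitions in Section 2.

**Proof of Lemma 1.** Let $b^0$ be the smallest element of $K$, and $b^{t+1}=F(b^t)$. Since $b^0\le b^1$ and $F$ is monotone, the sequence is non-decreasing. It converges in the compact set $K$, and the limit is a fixed point by continuity. If $F(b)\le b$, then $b^t\le b$ for all $t$ by induction. ∎

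**Theorem 11 (Exact Law for Subtopical Systems).** *Let $K=\prod_{i=1}^dK_i$ with each $K_i\subset\mathbb R$ nonempty and compact. Let $P_i$ be a distribution on $\mathcal X_i$. Let $g_i:K\times\mathcal X_i\to K_i$ be subtopical in its first argument and measurable in its second. Let $X_{i,j}\sim P_i$ be independent for $i\in[d]$ and $j\in[n_i]$, and let $r_i\in[n_i]$. Define*

$$\hat F_i(b)=r_i\text{-th largest of }\big(g_i(b,X_{i,j})\big)_{j\in[n_i]},\qquad F_i^{u_i}(b)=Q_{u_i}[g_i(b,X)]\ \text{ with }X\sim P_i.$$

*If $B_i\sim\mathrm{Beta}(r_i,n_i+1-r_i)$ are independent, then*

$$\operatorname{lfp}(\hat F_1,\dots,\hat F_d)\ \overset d=\ \operatorname{lfp}(F_1^{B_1},\dots,F_d^{B_d}).$$

All these maps are subtopical. They take values in $K_i$, since a quantile lies in the support of its distribution. They are continuous in $b$ and measurable in the samples and levels. Their iterates, and hence their least fixed points, are therefore measurable.

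The proof rests on a reduction to one coordinate.

**Lemma 12 (Nestedness).** *Fix $i$ and subtopical maps $F_j:K\to K_j$ for $j\ne i$. For a subtopical $H:K\to K_i$, let $\Lambda(H)$ be the least fixed point of the system with $H$ as its $i$-th coordinate. For $t\in K_i$, let $\beta(t)$ be $\Lambda$ applied to the constant function $t$.*

*(a) If $t\le t'$, then $0\le\beta(t')-\beta(t)\le t'-t$.*

*(b) For each $H$ there is a unique $\tau(H)\in K_i$ such that, for all $t\in K_i$,*
$$H(\beta(t))\le t\iff\tau(H)\le t.$$

*(c) $\Lambda(H)=\beta(\tau(H))$.*

**Proof.** (a) Run the iterations that define $\beta(t')$ and $\beta(t)$ side by side. We claim that every coordinate of their difference stays in $[0,t'-t]$. Initially the difference is zero. After any step, coordinate $i$ differs by exactly $t'-t$. For $j\ne i$, the claim is preserved because $F_j$ is subtopical. Now pass to the limit.

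(b) By (a), $0\le H(\beta(t'))-H(\beta(t))\le t'-t$ for $t\le t'$. So $t\mapsto H(\beta(t))-t$ is continuous and non-increasing on $K_i$. It is nonpositive at $\max K_i$. Take $\tau(H)$ to be the smallest point of $K_i$ at which it is nonpositive.

(c) Write $\tau=\tau(H)$ and $b^*=\Lambda(H)$. The vector $b=\beta(\tau)$ satisfies $F_j(b)=b_j$ for $j\ne i$, and $H(b)\le\tau=b_i$. By Lemma 1, $b^*\le\beta(\tau)$. In particular $b_i^*\le\tau$.

Conversely, $b^*$ is a fixed point of the system whose $i$-th coordinate is the constant $b_i^*$. So $\beta(b_i^*)\le b^*$, and $H(\beta(b_i^*))\le H(b^*)=b_i^*$. By (b), $\tau\le b_i^*$. Hence $b_i^*=\tau$ and $\beta(\tau)\le b^*$. ∎

**Proof of Theorem 11.** *Replacing One Coordinate.* Fix $i$ and deterministic subtopical maps $F_j$ for $j\ne i$, and use the notation of Lemma 12. Define the entry time $Z(x)=\tau(g_i(\cdot,x))\in K_i$. By Lemma 12(b), for all $t\in K_i$,

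$$g_i(\beta(t),x)>t\iff Z(x)>t. \tag{10}$$

In particular $Z$ is measurable. Its definition does not involve the $i$-th sample, so the variables $Z_j=Z(X_{i,j})$ are i.i.d. By (1) and (10), for all $t\in K_i$ and $u\in(0,1)$,

$$\hat F_i(\beta(t))\le t\iff\#\{j:Z_j>t\}<r_i\iff Z_{[r_i]}\le t,$$

$$F_i^{u}(\beta(t))\le t\iff P_i(Z>t)\le u\iff Q_u[Z]\le t.$$

Thus $\tau(\hat F_i)=Z_{[r_i]}$ and $\tau(F_i^u)=Q_u[Z]$.

If $U$ is uniform on $(0,1)$, then $Q_U[Z]$ has the law of $Z$, by (1). The map $u\mapsto Q_u[Z]$ is non-increasing. Hence $Z_{[r_i]}$ has the law of $Q_u[Z]$ evaluated at the $r_i$-th smallest of $n_i$ independent uniform variables. That is, $Z_{[r_i]}\overset d=Q_{B_i}[Z]$. By Lemma 12(c),

$$\Lambda(\hat F_i)=\beta(Z_{[r_i]})\ \overset d=\ \beta(Q_{B_i}[Z])=\Lambda(F_i^{B_i}). \tag{11}$$

*Replacing All Coordinates.* Take $B$ independent of the samples. For $i=0,\dots,d$, let

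$$b^{(i)}=\operatorname{lfp}\big(F_1^{B_1},\dots,F_i^{B_i},\hat F_{i+1},\dots,\hat F_d\big).$$

Fix $i\ge1$, and condition on $B_1,\dots,B_{i-1}$ and on the samples with indices $i+1,\dots,d$. These are independent of the $i$-th sample and of $B_i$. After conditioning, the systems that define $b^{(i-1)}$ and $b^{(i)}$ have the same deterministic subtopical maps in every coordinate other than $i$. By (11), their conditional laws agree, and so $b^{(i-1)}\overset d=b^{(i)}$. Chaining these identities gives $b^{(0)}\overset d=b^{(d)}$. ∎
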